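# Exact Asymptotic Regret of Differentially Private Matroid Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that learns a spanning tree from link measurements must protect the users who supply them, and links measured together are often correlated. We study this task as a matroid semi-bandit whose reward vectors are i.i.d. from an arbitrary unknown law on $[0,1]^N$. Under pure differential privacy, central or local, we determine the smallest coefficient of $\log T$ in the regret of a consistent algorithm, for every matroid and every law with means below one. This removes a factor $K^2$, where $K$ is the rank, from the asymptotic privacy cost in earlier bounds. The anytime algorithms that attain the coefficient also satisfy finite-time gap-free bounds with no $\log T$ factor. We do not claim computational efficiency.

## KEYWORDS

Matroid bandits, differential privacy, instance optimality, dependent rewards, spanning trees

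## 1 INTRODUCTION

Routing, broadcast and aggregation often run over a spanning tree. When link qualities are unknown, the operator must learn a good tree by deploying trees and observing their links. These observations can disclose where users are and what they do, which calls for differential privacy (DP) [11].

Tao et al. [21] model this task as matroid bandit optimization (MBO) with $N$ arms, rank $K$, gaps $\Delta_a$ and horizon $T$. Under central DP (CDP), their main theorem gives the regret bounds

$$\widetilde O\Big(\sum_a\frac{\log T}{\Delta_a}+\Pi\Big),\quad \widetilde O\Big(\sqrt{(N-K)KT\log T}+\Pi\Big),\quad\text{where } \Pi=\frac{(N-K)K\min\{K,\log T\}\log T}{\epsilon}.$$

Under local DP (LDP), they obtain $O(\frac{K^2}{\epsilon^2}\sum_a\frac{\log T}{\Delta_a})$ and $O(\frac K\epsilon\sqrt{(N-K)KT\log T})$. Their algorithms split each user's budget among $K$ arms and estimate each arm separately, although shared congestion can make one link informative about another. *What is the exact price of learning privately, when the agent may use all the information in the joint feedback?*

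**Our Contribution.** We answer this question as $T\to\infty$, for rewards in $[0,1]$ and any fixed $\epsilon>0$.

1. In each privacy model we identify a constant $C(\nu)$ of the joint reward law $\nu$, and give an anytime algorithm with regret at most $(C(\nu)+o(1))\log T$. If all means are below one, no consistent private algorithm does better. Ties and arbitrary dependence are allowed.
2. The constant is at most $\sum_a(\frac1{2\Delta_a}+\frac1\epsilon)$ under CDP and $\sum_a\frac{1}{2\tanh^2(\epsilon/2)\Delta_a}$ under LDP. For given marginals, independent arms are the hardest case. Under CDP, dependence can reduce the constant by a further factor of order $K$.
3. At every horizon, the same algorithms have regret $O(\sqrt{(N-K)KT}+\frac{(N-K)K}{\epsilon}\log^2(e+\frac K\epsilon))$ under CDP and, for $\epsilon\le1$, $O(\frac K\epsilon\sqrt{(N-K)T})$ under LDP.

**Related Work on Matroid Bandits.** Kveton et al. [17] introduced the problem and Optimistic Matroid Maximization (OMM). Talebi and Proutiere [20] found the non-private constant for independent Bernoulli arms. Chandak et al. [4] gave CDP bounds with the same rank dependence as [21]. Chen et al. [6] treated general private semi-bandits and used one-arm reports.

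The closest sharp private results concern Bernoulli rewards and $K=1$. Azize et al. [2] match their CDP lower bound within any fixed factor above one, and Gajane et al. [13] treat randomized response. Compared with these works, we (1) allow every matroid and every joint law; (2) attain the constant itself; and (3) optimize over all local randomizers. Luu [18] studies the weaker notion of joint DP, to which our lower bounds do not apply.

Several tools come from earlier work. Our constant is a private analogue of the dual of the Graves–Lai program [14], and estimating such a program before testing follows [7, 10]. Our divergence and the double change of measure extend those of [2]. Clamped likelihood ratios come from private testing [3, 16]. We also use elimination by spans [5], MOSS bonuses [1, 9], and private estimates from doubling blocks [4, 15].

## 2 PRELIMINARIES

**Matroid Bandit Optimization.** Fix a loopless matroid on $E$ with $|E|=N$, rank $1\le K<N$, and set of bases $\mathcal B$. Let $\mathcal P$ be the set of laws on $[0,1]^E$, which is compact under weak convergence. User $t$ holds a vector $x(t)$, drawn independently from an unknown $\nu\in\mathcal P$. The agent plays $A(t)\in\mathcal B$, and the feedback is $(x_a(t))_{a\in A(t)}$.

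Write $\nu_B$ and $\nu_a$ for marginals and $\mu_a=\mu_a(\nu)$ for means. The value of a basis $B$ is $\sum_{a\in B}\mu_a$. Fix an optimal basis $A^\star$, and let $\Delta(B)$ be its value minus that of $B$. The **regret** is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta(A(t))$. An algorithm is **consistent** if $\mathcal R_T=o(T^\alpha)$ for all $\alpha>0$ and all $\nu\in\mathcal P$. Define

$$E_u=\{b:\mu_b\ge u\},\quad m_a=\max\{u:a\in\operatorname{span}E_u\},\quad \Delta_a=m_a-\mu_a,\quad S=\{a:\Delta_a>0\}.$$

**Lemma 1.** *(i) $\Delta(B)\ge\sum_{a\in B}\Delta_a$, so no optimal basis meets $S$. (ii) The greedy algorithm, started from $a$ and continued in nonincreasing order of means, returns a basis of gap $\Delta_a$. (iii) Each $a\in S$ is spanned by $A^\star\cap E_{m_a}$, and $A^\star-b+a$ is a basis for some $b\in A^\star$ with $\mu_b=m_a$.*

*Proof.* The value of $B$ is $\int_0^1|B\cap E_u|\,du$. By the greedy theorem [12], $B$ is optimal exactly when $|B\cap E_u|=\operatorname{rk}E_u$ for all $u$.

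For (i), $\sum_{a\in B}m_a=\int_0^1|B\cap\operatorname{span}E_u|\,du\le\int_0^1\operatorname{rk}E_u\,du$. The basis in (ii) has $\operatorname{rk}(E_u+a)$ elements in $E_u+a$, hence $\operatorname{rk}E_u-\mathbf 1\{\mu_a<u\le m_a\}$ elements in $E_u$. For (iii), $A^\star\cap E_u$ spans $E_u$, so $m_a$ is the least mean of the other elements of the circuit in $A^\star+a$. ∎

Thus $|S|\le N-K$, and for $a\in S$ our $\Delta_a$ is at least the gap used in [21].

**Differential Privacy.**

**Definition 1 (CDP).** An algorithm is $\epsilon$-DP if, for every $T$, changing one vector $x(t)$ changes the probability of any set of action sequences $(A(1),\dots,A(T))$ by a factor of at most $e^\epsilon$.

This is the standard notion [2, 6]. Tao et al. write the condition for one action at a time. Our lower bound uses privacy of the whole sequence.

**Definition 2 (LDP).** A channel $Q$ is $\epsilon$-LDP if $Q(U|x)\le e^\epsilon Q(U|x')$ for all $U,x,x'$. An $\epsilon$-LDP agent chooses $A(t)$ and such a channel $Q_t$ from past reports and its own randomness. It sees only the output of $Q_t$ on the feedback.

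Put $\kappa=\tanh(\epsilon/2)$. *Randomized response* maps $x\in[0,1]$ to a bit of mean $\frac12+\kappa(x-\frac12)$, and is $\epsilon$-LDP. To **measure** $a$ for $n$ rounds, play a basis containing $a$, collect only these bits for $x_a$, debias their average, and project onto $[0,1]$. By Hoeffding's inequality,

$$\mathbb P(|\text{error}|>s)\le2e^{-2n\kappa^2s^2}.\tag{1}$$

**The Regret Constant.** Under CDP, call every channel *admissible* and set $r=\epsilon/2$. Under LDP, call the $\epsilon$-LDP channels admissible and set $r=\epsilon$. Define

$$\mathsf d(P\|P')=\sup_{\|f\|_\infty\le r}\Big\{\int f\,dP-\log\int e^f\,dP'\Big\}.\tag{2}$$

On a finite alphabet we allow any vector as the first argument. There $\mathsf d$ is nonnegative, $r$-Lipschitz in $P$ for the $\ell_1$ norm, and convex and continuous in $P'$. The Donsker–Varadhan formula says that the supremum over all bounded $f$ is $\mathrm{KL}(P\|P')$.

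**Lemma 2** (cf. [3, 16]). *For probability laws, $\mathsf d(P\|P')=\min_\rho\{2r\,\mathrm{TV}(P,\rho)+\mathrm{KL}(\rho\|P')\}$. Some minimizer has $d\rho=e^g\,dP'$ with $g$ bounded.*

*Proof.* The inequality "$\le$" follows from Donsker–Varadhan and $\int f\,d(P-\rho)\le2r\,\mathrm{TV}(P,\rho)$.

Conversely, take densities $p,p'$, and let $\rho$ be $p$ clipped to $[sp',se^{2r}p']$. By continuity, some $s\in[e^{-2r},1]$ gives $\rho$ mass one. Let $g=\log(\rho/p')$, with $g=\log s+2r$ where $p'=0$. Then $g$ lies in $[\log s,\log s+2r]$, at the top where $p>\rho$ and at the bottom where $p<\rho$. Hence $\int g\,dP=\mathrm{KL}(\rho\|P')+2r\,\mathrm{TV}(P,\rho)$ and $\int e^g dP'=1$. Use a shift of $g$ in (2). ∎

So $\mathsf d$ vanishes only for equal laws and does not increase under channels.

**Definition 3.** $C(\nu)$ is the supremum of $\sum_{a\in S}z_a$ over numbers $z_a\ge0$ and laws $\nu^a\in\mathcal P$ with $\mu_a(\nu^a)\ge m_a$, subject to

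$$\sum_{a\in S}z_a\,\mathsf d(Q\nu_B\|Q\nu^a_B)\le\Delta(B)\quad\text{for all }B\in\mathcal B\text{ and all admissible }Q.\tag{3}$$

We write $C_{\rm CDP}$ and $C_{\rm LDP}$ for the two versions. Under CDP it suffices to take $Q$ to be the identity. Under LDP the output log-likelihood ratios lie in $[-\epsilon,\epsilon]$, so $\mathsf d$ equals $\mathrm{KL}$ in (3).

**Lemma 3.** *Let $\mathcal K_a=\inf_P\sup_Q\mathsf d(Q\nu_a\|QP)$, over laws $P$ on $[0,1]$ of mean at least $m_a$ and admissible $Q$. Then $C(\nu)\le\sum_{a\in S}\Delta_a/\mathcal K_a$, with equality for independent arms.*

*Proof.* Apply (3) to a basis of gap $\Delta_a$ containing $a$, with channels that read only $x_a$. This gives $z_a\mathcal K_a\le\Delta_a$.

For independent arms, obtain $\nu^a$ by replacing $\nu_a$ with a nearly minimizing $P_a$, and put $z_a=\Delta_a/\sup_Q\mathsf d(Q\nu_a\|QP_a)$. Averaging an admissible channel over the other coordinates gives an admissible channel in $x_a$. So the left side of (3) is at most $\sum_{a\in B}\Delta_a\le\Delta(B)$. ∎

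## 3 MBO IN CDP

Our algorithm, **Screened OMM**, runs OMM on the arms that survive a periodic test. The test gathers evidence against entire joint laws. One noisy histogram supplies evidence against all of them at once, so the budget is not divided among the arms being tested. We state the construction and Lemmas 4–8 in a form that also serves Section 4.

*Experiments.* An experiment is a basis $B$ with an admissible channel $Q$ from $[0,1]^B$ to a finite alphabet, where $Q(y|x)$ is continuous in $x$. For each basis and alphabet size, fix a countable uniformly dense set of such channels. List all these experiments as $(B_i,Q_i)_{i\ge1}$, inserting one-letter experiments so that $Q_i$ has at most $i$ letters. Write $p_i(\nu')=Q_i\nu'_{B_i}$.

A *batch* of experiment $i$ plays $B_i$ for $n$ rounds and passes each feedback through $Q_i$. To each of the $D$ letter counts it adds independent integer noise with $\mathbb P(Z=z)\propto e^{-\epsilon|z|/2}$. It clips the counts to $[0,n]$, divides by $n$, and releases the result $\tilde p$. Its *score* is the function

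$$Y(\nu')=n\,\mathsf d(\tilde p\,\|\,p_i(\nu'))-2D\log(2n+1).$$

*Indices.* Split each arm's observations from main rounds (Step 4 below), across all epochs, into blocks of sizes $1,2,4,\dots$. When a block of size $n$ ends, release its mean plus Laplace noise of scale $K/(\epsilon n)$. Call the error $\xi_{a,n}$, and set it to zero if the block never ends. Successive observations of an arm are i.i.d., so Hoeffding's inequality and the Laplace tail give

$$\mathbb P(|\xi_{a,n}|>\psi_n(z))\le3e^{-z},\qquad\psi_n(z)=\sqrt{vz/n}+\beta z/n,\tag{4}$$

with $v=1$ and $\beta=K/\epsilon$. Put $H_t=Kt/(N-K)$. The index $U_a(t)$ is the latest released estimate plus $\psi_n(2\log_+(H_t/n))$, where $n$ is that block's size. Before the first release it is $1$.

**Algorithm 1: Screened OMM**

Set $\ell_j=e^{\sqrt j}$ and $\sigma_j=7Nj^{11}\ell_j$. Initialize the function $L\equiv0$ on $\mathcal P$. In epoch $j=1,2,\dots$, if $\sigma_j^2>e^{\ell_{j-1}}$, set $F=E$ and all $I_a=[0,1]$, and run only Step 4. Otherwise run all four steps.

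1. **Pilot.** Measure each arm for $j^9$ rounds. From the estimates $\hat\mu$, compute $\hat m_a$, $\hat\Delta_a$ and $\hat\Delta(B)$. For each $i\le j$, run a batch of experiment $i$ of length $j^9$, with output $\tilde p_i$.
2. **Exploration.** Let $\hat{\mathcal A}_j$ consist of the $\nu'$ with $\mu_a(\nu')\ge\hat m_a-1/j$ for some $a$ with $\hat\Delta_a>1/j$. Choose $c\in\mathbb R_+^j$ to minimize $\sum_ic_i\hat\Delta(B_i)$ subject to
$$\sum_ic_i\le j,\qquad\sum_ic_i\,\mathsf d(\tilde p_i\|p_i(\nu'))\ge1+2/j\quad\text{for all }\nu'\in\hat{\mathcal A}_j.$$
Take $c=0$ if this is infeasible. For each $i\le j$, run a batch of length $j^9+\lceil c_i(\ell_j-\ell_{j-1})\rceil$ and add its score to $L$.
3. **Screening.** Start with $F=\emptyset$ and visit the arms in nonincreasing order of $\hat\mu$.
   - If $a\in\operatorname{span}F$, let $w_a$ be the largest $w$ such that $\{b\in F:\min I_b\ge w\}$ spans $a$. Discard $a$ for this epoch if $L(\nu')>\ell_j+j$ for every $\nu'$ with $\mu_a(\nu')\ge w_a$.
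   - If $a$ is not discarded, measure it for $\lceil j^4\ell_j\rceil$ rounds, using the $\hat\mu$-greedy basis started from $a$. Let $I_a$ be the closed interval of radius $1/(\kappa j^2)$ around the result, and add $a$ to $F$.
4. **Main rounds.** For $\lceil e^{\ell_j}\rceil$ rounds, project each $U_a(t)$, $a\in F$, onto $I_a$, and play a maximum-weight basis contained in $F$.

The set $F$ always spans $E$. Steps 1–3 use at most $\sigma_j$ rounds in epochs $1,\dots,j$ together. Their data take finitely many values in each epoch, so their choices are measurable.

**Theorem 1.** *For every $\epsilon>0$, Algorithm 1 is anytime and $\epsilon$-DP. For every $\nu\in\mathcal P$:*

*(1) **Gap-dependent bound:***
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le C_{\rm CDP}(\nu)\le\sum_{a\in S}\Big(\frac1{2\Delta_a}+\frac1\epsilon\Big).$$

*(2) **Gap-free bound:** for all $T$, with an absolute constant,*
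$$\mathcal R_T=O\Big(\sqrt{(N-K)KT}+\frac{(N-K)K}{\epsilon}\log^2\Big(e+\frac K\epsilon\Big)\Big).$$

*(3) **Optimality:** if all $\mu_a<1$, every consistent $\epsilon$-DP algorithm has $\liminf_{T\to\infty}\mathcal R_T/\log T\ge C_{\rm CDP}(\nu)$.*

We first show that finitely many listed experiments come arbitrarily close to $C(\nu)$. This lets us avoid any continuity assumption on $C$. Put

$$G_i(\nu')=\mathsf d(p_i(\nu)\|p_i(\nu')),\qquad\mathcal A(\delta)=\{\nu':\mu_a(\nu')\ge m_a-\delta\text{ for some }a\in S\}.$$

Each $G_i$ is bounded, convex and continuous, and each $\mathcal A(\delta)$ is compact.

**Lemma 4.** *For $C'>C(\nu)$, there are $\delta>0$ and a finitely supported $c^\circ\ge0$ with $\sum_ic_i^\circ\Delta(B_i)\le C'$ and $\sum_ic_i^\circ G_i\ge1+\delta$ on $\mathcal A(\delta)$.*

*Proof.* Assume $S\neq\emptyset$, since otherwise $c^\circ=0$ works. Let $\mathcal C$ be the convex set of finitely supported $c\ge0$ with $\sum_ic_i\Delta(B_i)\le C'$. By compactness it suffices to find $c\in\mathcal C$ with $\min_{\mathcal A(0)}\sum_ic_iG_i>1$. Suppose there is none.

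The minimax theorem [19] exchanges supremum and minimum for a separately continuous bilinear function on two convex sets, when the minimizing set is compact. It gives a probability measure $\pi$ on $\mathcal A(0)$ with $\int\sum_ic_iG_i\,d\pi\le1$ for all $c\in\mathcal C$. Taking $c$ supported on one index yields $C'\int G_i\,d\pi\le\Delta(B_i)$, also when $\Delta(B_i)=0$.

Partition $\mathcal A(0)$ according to the first $a\in S$ with $\mu_a(\nu')\ge m_a$. Let $z_a$ be $C'$ times the mass of part $a$. Let $\nu^a$ be the normalized $\pi$-mixture over that part, or any law with $\mu_a(\nu^a)\ge m_a$ if the mass is zero. Jensen's inequality gives (3) for every listed experiment.

We extend (3) to all admissible channels. A channel with finite alphabet is a measurable map into the closed convex hull $V$ of its range, and every measurable map into $V$ is admissible. Approximate it in $L^1(\nu_B+\sum_a\nu^a_B)$ by continuous maps, project these onto $V$, and approximate them by listed channels. The output laws converge, so (3) passes to the limit. For a general alphabet, uniformly approximate nearly optimal functions in (2), one for each $a$, by simple functions. Then merge outputs along their common finite partition.

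Thus $C(\nu)\ge\sum_az_a=C'$, a contradiction. ∎

Call an epoch *valid* if it skips Steps 1–3, or if after them $L(\nu)\le\ell_j+j$ and $\mu_a\in I_a$ for all $a\in F$.

**Lemma 5.** *In a valid epoch, $F\supseteq E\setminus S$. Epoch $j$ is invalid with probability at most $3Ne^{-\ell_j-j}$. The expected total number of main rounds in invalid epochs is at most $4N$.*

*Proof.* In a valid epoch $w_a\le m_a$, and discarding $a$ forces $\mu_a<w_a$. This proves the first claim.

Consider a batch with letter law $p$ and empirical law $\hat p$. We have

$$n\,\mathsf d(\tilde p\|p)\le n\,\mathrm{KL}(\hat p\|p)+\tfrac\epsilon2\textstyle\sum_y\min\{|Z_y|,n\}.$$

There are at most $(n+1)^D$ empirical laws $q$, and each has probability at most $e^{-n\mathrm{KL}(q\|p)}$ [8, Section 11.1]. Also $\mathbb P(Z=z)\le e^{-\epsilon|z|/2}$ and $\mathbb P(|Z|\ge n)\le2e^{-\epsilon n/2}$, so $\mathbb Ee^{(\epsilon/2)\min\{|Z|,n\}}\le2n+1$. Hence $\mathbb E[e^{Y(\nu)}\mid\text{past}]\le1$, and $\mathbb Ee^{L(\nu)}\le1$ after each epoch.

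Markov's inequality and (1) bound the failure probability by $e^{-\ell_j-j}+2Ne^{-2\ell_j}$. The remaining claims follow from $\ell_j\ge j$ and $\sum_j6Ne^{-j}\le4N$. ∎

**Lemma 6.** $\limsup_{T\to\infty}\mathcal R_T/\log T\le C(\nu)$.

*Proof.* Fix $C'>C(\nu)$ and take $c^\circ,\delta$ from Lemma 4. In this proof, constants and the meaning of "large $j$" may depend on the instance, $\epsilon$ and $C'$. All large epochs run Steps 1–3, and the earlier epochs cost $O(1)$.

*Main rounds.* In a large valid epoch, the projected indices are within $2/(\kappa j^2)$ of the means. They therefore order unequal means correctly. Since $A^\star\subseteq F$, every main round is optimal. By Lemma 5, all main rounds together cost $O(1)$ in expectation.

*Accurate epochs.* Call epoch $j$ *accurate* if $\|\hat\mu-\mu\|_\infty\le j^{-2}$ and all $2j$ batch outputs are within $j^{-3}$ of their letter laws in $\ell_1$. Each batch has at most $j$ letters and at least $j^9$ rounds. Hoeffding's inequality and the noise tail show that accuracy fails with probability $e^{-\Omega(j)}$.

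In a large accurate epoch, $|\hat m_a-m_a|\le j^{-2}$ and $\{a:\hat\Delta_a>1/j\}=S$. Hence

$$\mathcal A(1/(2j))\subseteq\hat{\mathcal A}_j\subseteq\mathcal A(\delta).$$

By Lipschitz continuity, $c^\circ$ is feasible in Step 2. Since $|\hat\Delta(B)-\Delta(B)|\le2Kj^{-2}$ and $\sum_ic_i\le j$, the chosen $c$ satisfies

$$\textstyle\sum_ic_i\Delta(B_i)\le C'+O(1/j).\tag{5}$$

Replacing the pilot outputs by the exploration outputs changes the constraint's left side by at most $2rj^{-2}\le1/j$. So, before the penalties $2D\log(2n+1)$, this epoch adds at least $(1+1/j)(\ell_j-\ell_{j-1})$ to $L$ throughout $\mathcal A(1/(2j))$.

*Screening.* Call epoch $j$ *good* if it is valid and all epochs in $(j/2,j]$ are accurate. This fails with probability $e^{-\Omega(j)}$. As $\sum_j\sigma_je^{-\Omega(j)}<\infty$, Steps 1–3 of epochs that are not good cost $O(1)$ in expectation.

Scores are nonnegative apart from their penalties, which total $O(j^4)$ through epoch $j$. So in a large good epoch, throughout $\mathcal A(1/(2j))$,

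$$L\ge(1+1/j)(\ell_j-\ell_{\lfloor j/2\rfloor})-O(j^4)>\ell_j+j.$$

Let $a\in S$. The arms of $A^\star\cap E_{m_a}$ span $a$, are visited before it, and join $F$. Thus $w_a\ge m_a-2/(\kappa j^2)\ge m_a-1/(2j)$, and $a$ is discarded. Only arms with $\Delta_a=0$ are measured in Step 3. The order of $\hat\mu$ agrees with that of $\mu$, so by Lemma 1(ii) this costs nothing.

*Total.* Let $J$ be least with $\ell_J\ge\log T$. Round $T$ occurs by epoch $J$, so (5) gives

$$\mathcal R_T\le\sum_{j\le J}\big[(C'+O(1/j))(\ell_j-\ell_{j-1})+O(j^{10})\big]+O(1)=(C'+o(1))\ell_J.$$

Finally $\ell_J/\ell_{J-1}\to1$, so $\ell_J\sim\log T$. Let $C'\downarrow C(\nu)$. ∎

**Lemma 7.** *Put $M=N-K$ and $H=KT/M$. If (4) holds with $v\ge1$ and $\beta\ge0$, then $\mathcal R_T=O(M\sqrt{vH}+M\beta\log^2(e+H))$, with an absolute constant.*

*Proof.* Since $\mathcal R_T\le MH$, assume $H\ge1$. If epoch $j$ begins Step 1 by time $T$, then $N\le\sigma_j\le\sqrt T$. By Lemma 5, Steps 1–3 and invalid epochs therefore take at most $5\sqrt T$ rounds in expectation. Each costs at most $\min\{K,M\}\le\sqrt{KM}$.

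In a valid epoch $A^\star\subseteq F$, and projection moves each index toward its mean. Hence a main round satisfies

$$\Delta(A(t))\le\sum_{b\in A^\star}(\mu_b-U_b(t))_++\sum_{a\in A(t)\setminus A^\star}(U_a(t)-\mu_a)_+.$$

Because $\psi_n$ is subadditive, integrating (4) gives $\mathbb E(|\xi_{a,n}|-\psi_n(\lambda))_+\le3e^{-\lambda}\psi_n(1)$ for $\lambda\ge0$. Below, $n$ ranges over powers of two. The first sum has expected total at most

$$3K\sum_n\psi_n(1)\sum_{t\le T}\min\{1,(n/H_t)^2\}\le3M\sum_n\min\{H,2n\}\psi_n(1)=O\big(M\sqrt{vH}+M\beta\log(e+H)\big).$$

In the second sum, first pulls contribute at most $M$. While block $n$ supplies the estimate,

$$(U_a(t)-\mu_a)_+\le\psi_n(n/H)+\psi_n(2\log_+(H/n))+(|\xi_{a,n}|-\psi_n(n/H))_+.$$

The first term equals $\sqrt{v/H}+\beta/H$, and there are at most $MH$ pulls in all. Each estimate serves for at most $2n$ pulls of its arm. So for each of the $M$ arms, the other two terms contribute in expectation at most

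$$\sum_n2n\big[\psi_n(2\log_+(H/n))+3e^{-n/H}\psi_n(1)\big]=O\big(\sqrt{vH}+\beta\log^2(e+H)\big).\qquad∎$$

Call $\nu'$ *confusing* if it agrees with $\nu$ on every $\nu$-optimal basis and has a strictly larger optimal value.

**Lemma 8.** *If all $\mu_a<1$, then $C(\nu)$ is unchanged when every $\nu^a$ with $z_a>0$ is required to be confusing.*

*Proof.* Take a feasible family, and let $z_a>0$. Apply (3) to an optimal $B$, with randomized response on indicators of events. This gives $\nu^a_B=\nu_B$.

Modify $\nu^a$ by resetting $x_a$ to $1$ with probability $s>0$. Optimal bases are unaffected. The mean of $a$ now exceeds $m_a$, so Lemma 1(iii) shows that the new law is confusing. By (2), each divergence grows by at most $-\log(1-s)$, and those at optimal bases stay zero. Scaling $z$ by a factor that tends to one as $s\to0$ restores (3). ∎

**Proof of Theorem 1.** *Privacy.* Actions and schedules are functions of released values. Fix all those values. A user then contributes to one randomized-response bit, to one histogram of $\ell_1$-sensitivity $2$, or to at most $K$ block means with budget $\epsilon/K$ each. In each case, changing the user's vector changes the joint density of the releases by a factor of at most $e^\epsilon$.

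*Part (1).* Suppose the means of two laws on $[0,1]$ differ by at least $\Delta$. Their total variation distance is then at least $\Delta$. Lemma 2, Pinsker's inequality and Cauchy–Schwarz give

$$\mathsf d\ge\min_{0\le s\le\Delta}\Big\{\frac{\epsilon s^2}{\Delta}+2(\Delta-s)^2\Big\}\ge\frac{\Delta}{1/\epsilon+1/(2\Delta)}.\tag{6}$$

Now apply Lemmas 3 and 6.

*Part (2).* Use Lemma 7 with $v=1$ and $\beta=K/\epsilon$. Since $e+H\le(e+\beta)^2(e+H/\beta^2)$ and $\log^2(e+y)=O(1+\sqrt y)$, we have $\beta\log^2(e+H)=O(\beta\log^2(e+\beta)+\sqrt H)$.

*Part (3).* Fix a confusing $\nu'$ and put $d_B=\mathsf d(\nu_B\|\nu'_B)$. We claim that

$$\mathbb E_\nu\sum_{t\le T}d_{A(t)}\ge(1-o(1))\log T.\tag{7}$$

Take $\rho_B$ and $g_B$ from Lemma 2. Draw independent maximally coupled pairs $X_{B,i}\sim\nu_B$, $X'_{B,i}\sim\rho_B$. The variables

$$W_{B,i}=\epsilon\mathbf 1\{X_{B,i}\ne X'_{B,i}\}+g_B(X'_{B,i})$$

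are bounded, have mean $d_B$, and vanish almost surely when $d_B=0$.

Let $\mathbf A$ be an action sequence that plays each $B$ exactly $n_B$ times. Let $p(\mathbf A|X)$ be its probability when the $i$th play of $B$ returns $X_{B,i}$. For fixed $\mathbf A$, each relevant $X_{B,i}$ belongs to one fixed user. A change of measure, followed by Definition 1 for each changed user, gives

$$\mathbb P_{\nu'}(\mathbf A)=\mathbb E\Big[p(\mathbf A|X')e^{-\sum_B\sum_{i\le n_B}g_B(X'_{B,i})}\Big]\ge\mathbb E\Big[p(\mathbf A|X)e^{-\sum_B\sum_{i\le n_B}W_{B,i}}\Big].$$

Fix $\eta\in(0,1)$ and let $\mathcal E=\{\sum_Bn_Bd_B\le(1-\eta)\log T\}$. When $d_B>0$, the strong law gives $\max_{n\le(\log T)/d_B}|\sum_{i\le n}(W_{B,i}-d_B)|=o(\log T)$ almost surely. Summing over $\mathbf A\in\mathcal E$ yields

$$\mathbb P_{\nu'}(\mathcal E)\ge T^{-1+\eta/2}\big(\mathbb P_\nu(\mathcal E)-o(1)\big).$$

On $\mathcal E$, all but $O(\log T)$ rounds play bases with $\nu'_B=\nu_B$, and these are suboptimal under $\nu'$. Consistency gives $\mathbb P_{\nu'}(\mathcal E)=o(T^{-1+\eta/2})$. Thus $\mathbb P_\nu(\mathcal E)\to0$, which proves (7).

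Apply (7) to the laws $\nu^a$ of Lemma 8, multiply by $z_a$, and add. By (3), $\mathcal R_T\ge(1-o(1))\sum_az_a\log T$. Take the supremum. ∎

For independent arms, the laws from Lemma 3 remain product laws after the modification in Lemma 8. The lower bound therefore also holds for algorithms that are consistent only on independent arms.

## 4 MBO IN LDP

An untrusted agent cannot form the raw histogram, so each user must apply the channel. The **local version of Algorithm 1** makes two changes.

First, it uses the LDP meanings of "admissible" and $r$. Users apply $Q_i$ themselves, and $\tilde p$ is the empirical law of their reports, with no added noise.

Second, put $k=\min\{K,\lceil\epsilon\rceil\}$ and $\kappa_0=\tanh(\epsilon/(2k))$. In a main round, the user selects $k$ of the $K$ played arms uniformly at random. The user reports this set and, for each selected arm, a randomized-response bit $y_a$ with budget $\epsilon/k$. For every played arm the agent records

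$$\tilde x_a=\frac12+\frac{K}{k\kappa_0}\Big(y_a-\frac12\Big)\mathbf 1\{a\text{ is selected}\}.$$

A block estimate is the average of these records, projected onto $[0,1]$. The index uses $v=2K/(k\kappa_0^2)$ and $\beta=0$.

**Lemma 9.** *These estimates satisfy (4), and $v=O(1+K/\min\{\epsilon,\epsilon^2\})$.*

*Proof.* The records of an arm are i.i.d. with mean $\mu_a$, variance at most $v/8$, and $|\tilde x_a-\mu_a|\le v/2$. For $s\le1$, Bernstein's inequality bounds the probability of an error above $s$ by $2e^{-ns^2/v}$. Projection excludes larger errors.

If $\epsilon\le1$, then $k=1$ and $\kappa_0=\Omega(\epsilon)$. Otherwise $\kappa_0\ge\tanh(1/4)$ and $K/k\le\max\{1,K/\epsilon\}$. ∎

**Theorem 2.** *For every $\epsilon>0$, the local version of Algorithm 1 is anytime and $\epsilon$-LDP. For every $\nu\in\mathcal P$:*

*(1) **Gap-dependent bound:***
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le C_{\rm LDP}(\nu)\le\sum_{a\in S}\frac1{2\kappa^2\Delta_a}.$$

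*(2) **Gap-free bound:** for all $T$, with an absolute constant,*
$$\mathcal R_T=O\Big(\sqrt{\big(1+K/\min\{\epsilon,\epsilon^2\}\big)(N-K)KT}\Big).$$

*(3) **Optimality:** if all $\mu_a<1$, every consistent $\epsilon$-LDP algorithm has $\liminf_{T\to\infty}\mathcal R_T/\log T\ge C_{\rm LDP}(\nu)$.*

*Proof.* Each user sends one $\epsilon$-LDP report, or a data-independent set with $k$ bits of budget $\epsilon/k$. This proves privacy. The proofs of Lemmas 4–8 apply as written, with histogram noise $Z=0$.

Randomized response and Pinsker's inequality give $\mathcal K_a\ge2\kappa^2\Delta_a^2$. So part (1) follows from Lemmas 3 and 6. Part (2) follows from Lemmas 7 and 9.

For part (3), fix a confusing $\nu'$. Let $\mathcal E$ be the event that at least $T/2$ rounds play $\nu$-optimal bases. Consistency gives $\mathbb P_\nu(\mathcal E)\to1$ and $\mathbb P_{\nu'}(\mathcal E)\le T^{-1+o(1)}$. The chain rule for the agent's transcript and data processing give

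$$\mathbb E_\nu\sum_{t\le T}\mathrm{KL}(Q_t\nu_{A(t)}\|Q_t\nu'_{A(t)})\ge\mathbb P_\nu(\mathcal E)\log\frac1{\mathbb P_{\nu'}(\mathcal E)}-\log2\ge(1-o(1))\log T.$$

Apply this to the laws of Lemma 8, add with weights $z_a$, and use (3). ∎

## 5 THE EFFECT OF DEPENDENCE

By Lemma 3, independence maximizes $C$ for given marginals. The following network shows how large the difference can be under CDP.

Take a path with $K\ge2$ links and double every link. One edge of each pair has constant reward $1/2$. The other $K$ edges all have the same reward $1/2-\Delta\pm1/4$, with one shared fair sign and $0<\Delta\le1/8$. Then

$$C_{\rm CDP}(\nu)\le\frac2\Delta+\frac{4K}{1-e^{-\epsilon}}.$$

To see this, fix $a_1\in S$ and a feasible family, and split the arms $a\in S$ into two groups.

- Consider those with $\mu_{a_1}(\nu^a)\ge1/2-\Delta/2$. Apply (3) and (6) to the tree whose only suboptimal edge is $a_1$. Their weights sum to at most $2/\Delta+2/\epsilon$. This group includes $a_1$.
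- For any other $a$, the event $x_a\ne x_{a_1}$ has probability zero under $\nu$ and at least $\Delta/2$ under $\nu^a$. Take $f=-\epsilon/2$ on this event and $f=\epsilon/2$ elsewhere. The tree with suboptimal edges $a,a_1$ has gap $2\Delta$ and divergence at least $(1-e^{-\epsilon})\Delta/2$. So $z_a\le4/(1-e^{-\epsilon})$.

With independent signs, tilting one sign's probabilities to $1/2\pm2\Delta$ gives $\mathcal K_a\le-\frac12\log(1-16\Delta^2)\le11\Delta^2$. The constant is then at least $K/(11\Delta)$, which is larger by a factor of order $K$ as $\Delta\to0$. Every tree within one exchange of the optimum has the same feedback law in the two instances. Thus the optimal regret is not determined by single-arm marginals, or even by single exchanges.

Dependence cannot remove the cost of privacy. For every $\nu$,

$$C_{\rm CDP}(\nu)\ge\sum_{a\in S}\frac{1-\mu_a}{\epsilon},\qquad C_{\rm LDP}(\nu)\ge\sum_{a\in S}\frac{(1-\mu_a)^2}{(e^\epsilon-1)^2\Delta_a}.$$

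Indeed, let $\nu^a$ reset $x_a$ to $1$ with probability $s_a=\Delta_a/(1-\mu_a)$. Only bases containing $a$ are affected. Their divergence is at most $\epsilon s_a$ under CDP, by Lemma 2. Under LDP the output likelihood ratio is within $s_a(e^\epsilon-1)$ of one, so $\mathrm{KL}\le\chi^2\le s_a^2(e^\epsilon-1)^2$. Let $z_a$ be $\Delta_a$ divided by the relevant bound. Lemma 1(i) gives (3).

## 6 CONCLUSION

We determined the optimal logarithmic regret coefficient of matroid bandits under pure central and local privacy, for all joint laws on $[0,1]^N$ with means below one. The same algorithms remove $\log T$ from the gap-free bounds. The gap-dependent results are asymptotic: screening starts very late and the remainder depends on the instance, so they do not replace finite-time gap-dependent bounds at short horizons. The algorithms also optimize over joint laws in each screening epoch. Practical schedules and efficient implementations remain open.
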